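# Limits of Local Differential Privacy for Aggregated DC Optimal Power Flow Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a monotone power network, a trusted operator can privately release regional totals of the DC optimal power flow (OPF) generation with an error that does not grow with the network. We determine what is lost when each of the $n$ loads must randomize its own data, with arbitrary interaction allowed. We consider pure differential privacy with parameter at most 1, and measure error in units of the noise scale of one load. For monotone networks with at most $N$ buses and at most $k$ simultaneously congested branches, the worst-case error is $\Theta(\min\{n,\sqrt{nk\log N}\})$, provided $N\ge\max\{4n,k^6\}$. On radial networks the error can be $\Omega(n/\log n)$. This is the exact worst-case order when the substation is unconstrained and each feeder has one bottleneck. The output of a single generator can be estimated with error $o(n)$ on every radial network, but requires error $\Omega(n)$ on some monotone meshed networks of polynomial size.

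## I. Introduction

Published generation statistics can leak the loads from which they were computed. Differential privacy [2] limits this leakage by adding noise. Zhou, Anderson and Low [1] related the required noise to the monotonicity of the OPF operator. On monotone networks, which include all radial networks, they release every regional total with an error independent of the number of loads. Their operator sees all the data. Schemes without such an operator have been proposed for load obfuscation [3] and for distributed optimization [4], [5]. In [1, Sec. IV-C], the simplest such scheme, which perturbs each load and then solves the OPF, is set aside on the heuristic ground that its generation error may grow linearly with the number of loads.

In this work we ask whether a better protocol could recover the guarantee of [1] without the trusted operator. A natural target is error $\sqrt n$, which is optimal for the total load [6]. We show that generation can be much harder. On monotone networks, perturbing the loads and restoring feasibility gives error $O(\sqrt{nk\log N})$ for the entire dispatch. For $N\ge\max\{4n,k^6\}$, no protocol improves on this scheme in the worst case by more than a constant factor, even for one generator. We then construct a tree that forces error $\Omega(n/\log n)$, and give a matching estimator for trees with an unconstrained substation and one bottleneck per feeder. Finally, we show that a single generator never forces linear error on a tree. Radial and monotone networks, which enjoy the same guarantee in [1], are thereby separated.

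Linear gaps between central and distributed privacy are known for functions built from codes [7] and for counting distinct elements [8]. To our knowledge, no comparable bound was known for monotone OPF operators. We borrow the reduction to randomized response from [9], the planted-mixture calculation from work such as [12], and deconvolution kernels from [13]. Our logarithmic rates on trees adapt the method of [10], [11] for nonsmooth functionals. Secure computation and secretly correlated noise [14] lie outside our model. The results are worst-case, and constants are not optimized.

## II. Background

### Notation

Let $[m]:=\{1,\dots,m\}$, $\mathbf x(A):=\sum_{j\in A}x_j$ and $t_\pm:=\max\{\pm t,0\}$. The symbols $c$ and $C$ denote positive absolute constants that may change between occurrences. We write $\mathscr L(b)$ for the Laplace law of scale $b$, TV for total variation distance, and $\log^*$ for the iterated binary logarithm.

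### A. System Model

A network is a connected simple graph with $N$ buses, incidence matrix $\mathbf C$, and diagonal matrix $\mathbf B$ of positive susceptances. As in [1], every bus is either a generator or a load. There are $N_{\rm G}$ generators with outputs $\mathbf s$, and $n$ loads with demands $\mathbf x$. The network is *radial* if the graph is a tree. Everything except $\mathbf x$ is public.

### B. Optimal Power Flow

With one angle fixed at zero, the DC OPF problem is

$$
\min_{\mathbf s,\boldsymbol\theta}\ \mathbf f^{\mathsf T}\mathbf s
\quad\text{s.t.}\quad
\mathbf{CBC}^{\mathsf T}\boldsymbol\theta=\begin{bmatrix}\mathbf s\\-\mathbf x\end{bmatrix},\quad
\underline{\mathbf s}\le\mathbf s\le\overline{\mathbf s},\quad
\underline{\mathbf p}\le\mathbf{BC}^{\mathsf T}\boldsymbol\theta\le\overline{\mathbf p}.
\tag{1}
$$

Let $\Omega$ be the convex set of $\mathbf x>0$ for which (1) is feasible.

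**Assumption 1.** The set $\Omega$ has nonempty interior, and for each $\mathbf x\in\Omega$ the optimal generation $\mathcal{OPF}(\mathbf x)$ is unique.

A network is *monotone* [1] if raising one load within $\Omega$ never lowers an entry of $\mathcal{OPF}$. Radial networks are monotone [1, Cor. 1]. For $k\ge1$, we call a network *$k$-congested* if, for almost every $\mathbf x\in\Omega$, at most $k$ branches are at a limit at the optimum.

### C. Differential Privacy

**Definition 1** ([1])**.** A mechanism $\mathcal M$ is $(\Delta,\varrho)$-differentially private if
$$\mathbb P\{\mathcal M(\mathbf x)\in\mathcal W\}\le e^{\varrho}\,\mathbb P\{\mathcal M(\mathbf x')\in\mathcal W\}$$
for all events $\mathcal W$ and all $\mathbf x,\mathbf x'\in\Omega$ that differ in one entry, by at most $\Delta$.

Throughout, $b:=\Delta/\varrho$. In a *local protocol*, the loads broadcast messages over any finite number of rounds. A message may depend on the sender's demand, the sender's independent private coins, public coins, and all earlier messages. The protocol is *private* if the whole transcript satisfies Definition 1.

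We use one standard property of such protocols [9]. When each load ranges over a finite set, grouping messages by sender shows that the transcript $t$ has a density of the form

$$
p(t\mid\mathbf x)=\prod_{j}q_j(t,x_j),\qquad q_j\ge0. \tag{2}
$$

## III. Preliminaries

### A. OPF Operator

**Lemma 1.** For a monotone $k$-congested network there is a set $\mathcal J$ of at most $N^{3k+1}$ matrices such that, for all $\mathbf x,\mathbf x'\in\Omega$,
$$\mathcal{OPF}(\mathbf x')-\mathcal{OPF}(\mathbf x)\in\operatorname{conv}\{\mathbf J(\mathbf x'-\mathbf x):\mathbf J\in\mathcal J\}.$$
Each $\mathbf J$ is nonnegative, has unit column sums, and has at most $k+1$ nonzero rows. In a radial network, each $\mathbf J$ is obtained by deleting at most $k$ branches and assigning all loads of each component to one generator of that component.

*Proof.* Eliminate the angles. An optimal basis consists of the power balance and $N_{\rm G}-1$ binding inequalities, all linearly independent, with dual feasible multipliers. It defines an affine function of $\mathbf x$ that is optimal on the closed polyhedron where it is feasible. The polyhedra that meet $\Omega$ in positive measure cover a dense subset of $\Omega$, and hence all of it.

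The basis of such a piece contains $\ell\le k$ branches and leaves $\ell+1$ generators free. Its Jacobian depends only on these two sets, which can be chosen in at most $N^{2k}N^{k+1}$ ways. Monotonicity gives nonnegativity, and power balance gives the column sums. Integrating along the segment from $\mathbf x$ to $\mathbf x'$ proves the inclusion.

In a tree we argue as in [1]. The $\ell$ branches fix the net injections of $\ell+1$ components. A component with no free generator would make the basis dependent, so each has exactly one. ∎

In particular, $\mathcal{OPF}$ extends continuously to the closure $\overline\Omega$.

### B. Two-Valued Loads

For the lower bounds, let $\varrho\le1$ and $h:=\lfloor1/\varrho\rfloor\Delta\ge b/2$. Our examples have $\Omega=(0,2h]^n$. We set $x_j=h+h\sigma_j/2$ with $\sigma_j\in\{\pm1\}$ for some of the loads, and $x_j=h$ for the others. Let $\mathbf w$ be obtained by flipping each $\sigma_j$ independently with probability $1/4$. The next lemma is essentially due to Kairouz, Oh and Viswanath [9].

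**Lemma 2.** The transcript of any private local protocol can be simulated from $\mathbf w$.

*Proof.* Applying Definition 1 a total of $\lfloor1/\varrho\rfloor$ times shows that flipping one $\sigma_j$ changes (2) by a factor of at most $e<3$. Discard the transcripts at which (2) vanishes identically, and absorb the factors of the fixed loads into the base measure. Then, almost everywhere,
$$\tilde q_j(t,w):=\tfrac12\big(3q_j(t,w)-q_j(t,-w)\big)\ge0,$$
where the two demands are labelled by their signs. Direct calculation gives $p(t\mid\boldsymbol\sigma)=\mathbb E[\prod_j\tilde q_j(t,w_j)\mid\boldsymbol\sigma]$. The transition matrix from $\boldsymbol\sigma$ to $\mathbf w$ is invertible and fixes constants. Hence $\prod_j\tilde q_j(\cdot,w_j)$ integrates to one for every $\mathbf w$, and we can sample from it. ∎

**Lemma 3.** Suppose two priors on $\boldsymbol\sigma$ induce laws of $\mathbf w$ with $\mathrm{TV}\le1/3$. Suppose that $G(\boldsymbol\sigma)\le t-g$ with probability at least $0.9$ under one prior, and $G(\boldsymbol\sigma)\ge t+g$ with probability at least $0.9$ under the other. Then every estimator of $G$ from $\mathbf w$ has worst-case mean absolute error at least $g/5$.

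*Proof.* Let that error be $R$, and test between the priors by comparing the estimate with $t$. The two error probabilities sum to at least $2/3$. By Markov's inequality they sum to at most $0.2+2R/g$. ∎

## IV. Local OPF Privacy

### A. Motivation and Definition

For a set $\mathcal R$ of generators, the aggregation query is $F(\mathbf x)=\sum_{i\in\mathcal R}\mathcal{OPF}_i(\mathbf x)$. On a monotone network, a trusted operator can answer it by adding $\mathscr L(2b)$ noise [1, Cor. 3], with mean absolute error $2b$. We compare this with the following quantity.

**Definition 2.** The *local error* of $F$ is
$$\operatorname{err}(F):=\inf\ \sup_{\mathbf x\in\Omega}\mathbb E|\hat F-F(\mathbf x)|.$$
The infimum is over private local protocols and estimators $\hat F$ computed from their transcripts.

### B. Monotone Networks

The simplest private local protocol publishes $\mathbf Y=\mathbf x+\mathbf Z$, with $Z_j$ i.i.d. $\mathscr L(b)$. Since $\mathbf Y$ may be infeasible, we project it. Define the seminorm $\|\mathbf z\|_{\mathcal J}:=\max_{\mathbf J\in\mathcal J}\|\mathbf{Jz}\|_1$, and let $\hat{\mathbf x}$ minimize $\|\mathbf Y-\hat{\mathbf x}\|_{\mathcal J}$ over $\overline\Omega$. We make no claim about the cost of computing this projection.

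**Theorem 1.** On every monotone $k$-congested network, for all $\mathbf x\in\Omega$,
$$\mathbb E\|\mathcal{OPF}(\hat{\mathbf x})-\mathcal{OPF}(\mathbf x)\|_1\le2b\min\{n,\,7\sqrt{nk\ln N}\}.$$
If the network is radial, the left side is also at most $Cb\sqrt{nk}$. The same bounds therefore hold for the local error of every aggregation query.

*Proof.* By Lemma 1, the error is at most $\|\hat{\mathbf x}-\mathbf x\|_{\mathcal J}\le2\|\mathbf Z\|_{\mathcal J}\le2\|\mathbf Z\|_1$. This gives the bound $2bn$.

Let $L=6k\ln N$. Then $\|\mathbf Z\|_{\mathcal J}$ is a maximum of at most $2^{k+1}N^{3k+1}\le e^L$ linear forms with coefficients in $[-1,1]$. Since $\mathbb Ee^{tZ_j}\le e^{2t^2b^2}$ for $|t|b\le1/2$, we have
$$\mathbb E\|\mathbf Z\|_{\mathcal J}\le L/t+2ntb^2\qquad(0<tb\le1/2).$$
If $L\le n/2$, the choice $tb=\sqrt{L/(2n)}$ gives $b\sqrt{8nL}$. Otherwise $bn$ is already smaller than this value.

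In a tree, list the loads in depth-first order. Deleting $k$ branches cuts the list into at most $2k+1$ intervals, each inside one component. Lemma 4 in Appendix A then gives $\mathbb E\|\mathbf Z\|_{\mathcal J}\le Cb\sqrt{nk}$. ∎

In the worst case, neither interaction nor restricting attention to one generator improves the order of this bound.

**Theorem 2.** Let $\varrho\le1$, $n\ge C$, $k\ge1$ and $N\ge\max\{4n,k^6\}$. There is a monotone $k$-congested network with $n$ loads and at most $N$ buses in which the output $F$ of one generator satisfies
$$\operatorname{err}(F)\ge cb\min\{n,\sqrt{nk\ln N}\}.$$

*Proof.* See Section V-B and Appendix B. ∎

**Corollary 1.** For $\varrho\le1$ and $n\ge C$, some monotone network with $n$ loads and at most $n^6$ buses has a generator whose output can be released with error $2b$ by a trusted operator, but has local error at least $cbn$.

### C. Radial Networks

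Call a radial network *one-level with $k$ feeders* if it has a generator, the *substation*, and a set of at most $k$ branches, the *bottlenecks*, such that:

- no path starting at the substation contains two bottlenecks;
- for almost every $\mathbf x\in\Omega$, the substation and all other branches are strictly within their limits.

Define
$$\psi(n,k):=\min\Big\{\frac n{\ln n},\sqrt{\frac{nk}{\ln k}}\Big\}.$$

**Theorem 3.** Let $\varrho\le1$ and $C\le k\le n$. There is a one-level network with $k$ feeders, $n$ loads, at most $k+1$ generators and unit susceptances whose substation output $F$ satisfies $\operatorname{err}(F)\ge cb\,\psi(n,k)$.

*Proof.* See Section V-A and Appendix C. ∎

Thus Theorem 1 is optimal for radial networks up to a factor $O(\log n)$. On one-level networks, the logarithms in $\psi$ can be gained by processing the same noisy loads differently.

**Theorem 4.** Let $2\le k\le n$. On every one-level network with $k$ feeders, every aggregation query can be estimated from $\mathbf Y$ with mean absolute error at most $Cb\,\psi(n,k)$.

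*Proof.* See Appendix D. ∎

### D. Generalization to Deep Trees

Nested bottlenecks compose many nonlinear operations, so one might expect deep trees to reproduce Corollary 1. They cannot.

**Theorem 5.** On every radial network with $n\ge2$ loads, the output $F$ of any one generator satisfies
$$\operatorname{err}(F)\le Cb\,\frac{n}{\sqrt{\log^*n}}.$$
The constant does not depend on the number of buses, the costs or the limits.

*Proof.* See Appendix E. ∎

## V. Examples

In both examples, each load is a leaf attached by a service branch with limits $\pm2h$. Loads not used by the construction are attached to a hub generator $H$. All lower generation limits are zero, and unspecified susceptances equal one. Unspecified limits are large enough to be slack at the stated optimum. In both cases $\Omega=(0,2h]^n$.

### A. Radial Network

Let $H$ have cost 1. Join it to $r$ generators of cost 2 by branches with limits $\pm mh$, and attach $m$ loads to each of these generators. If feeder $i$ has total load $X_i$, its generator must produce at least $(X_i-mh)_+$. It produces exactly this amount at the unique optimum. The network is one-level with $r$ feeders.

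Give the feeder loads the two values of Section III-B, and let $T_i$ be half the sum of the signs in feeder $i$. Then $X_i=mh+hT_i$, and the output of $H$ is

$$
F=\text{const}-h\sum_{i=1}^r(T_i)_-. \tag{3}
$$

### B. Monotone Meshed Network

Given $\mathbf a_1,\dots,\mathbf a_K\in\{\pm1\}^m$, we make a generator compute $\max_i\mathbf a_i^{\mathsf T}\boldsymbol\sigma$ without losing monotonicity. The construction uses weak branches, one-directional flow limits, and junction buses. To remain in the model of [1], each junction is a generator with range $[0,1]$ and a large cost $\Lambda$. It will never run.

Let $H$ have cost 2 and angle zero. Attach to it $r$ copies of the following block, sharing only $H$.

1. There is a generator $P$ of cost 1, and there are junctions $v_1,\dots,v_{2m}$. Each $v_j$ is joined to $P$, to $H$, and to load $j$.
2. For each distinct vector $\mathbf a_i$, let
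$$A_i=\{j:a_{ij}=-1\}\cup\{m+j:a_{ij}=1\},$$
so that $|A_i|=m$. A junction $u_i$ is joined to $H$ and to each $v_j$ with $j\in A_i$ by branches of susceptance $\beta$. It is joined to $P$ by a branch of susceptance $3m\beta/2$.
3. The flow from $u_i$ to $H$ has upper limit zero. Equivalently, $\theta_{u_i}\le0$.

**Proposition 1.** Let $2mr\le n$. For sufficiently small $\beta$ and then sufficiently large $\Lambda$, this network satisfies Assumption 1 and is monotone and $r$-congested. Give the first $m$ loads of block $\ell$ the signs $\boldsymbol\sigma^\ell$, and fix all other loads at $h$. Then the output $F$ of $H$ is within $h/4$ of

$$
\text{const}+\frac h{16}\Big(3\sum_{\ell,j}\sigma^\ell_j+G\Big),
\qquad G:=\sum_{\ell=1}^r\max_i\mathbf a_i^{\mathsf T}\boldsymbol\sigma^\ell. \tag{4}
$$

*Proof.* The angles in a block depend only on that block's injections. Let $s$ be the output of $P$ and $X$ the total load of the block. Suppose first that the junctions are idle. Divide the balance equations at the $u_i$ by $\beta$. The resulting linear system is continuous in $\beta$, and at $\beta=0$ it has the unique solution

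$$
\theta_{v_j}=\frac{\theta_P-x_j}2,\qquad
\theta_P=\frac{s-X/2}m,\qquad
\Big(1+\frac{5m}2\Big)\theta_{u_i}=2s-X-\frac{\mathbf x(A_i)}2 .
$$

For small $\beta>0$, the constraint $\theta_{u_i}\le0$ therefore reads $s\le\boldsymbol\alpha_i^{\mathsf T}\mathbf x$, where
$$\big\|\boldsymbol\alpha_i-\tfrac12\mathbf 1-\tfrac14\mathbf 1_{A_i}\big\|_\infty\le\frac1{8n}.$$
The vectors $\boldsymbol\alpha_i$ are distinct and have entries in $(0,1)$.

Fix this $\beta$. With junction outputs $\mathbf z\ge0$, the right side of each constraint increases by at most $D$ times the junction output of its block, for some finite $D$. By power balance, the total cost is at least
$$2\cdot\mathbf 1^{\mathsf T}\mathbf x-\sum_{\text{blocks}}\min_i\boldsymbol\alpha_i^{\mathsf T}\mathbf x+(\Lambda-2-D)\|\mathbf z\|_1 .$$
The dispatch with $\mathbf z=0$ and $s=\min_i\boldsymbol\alpha_i^{\mathsf T}\mathbf x$ in every block is feasible, because $0<s<X$. For $\Lambda>2+D$ it is the unique optimum.

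The hub supplies $\max_i(\mathbf 1-\boldsymbol\alpha_i)^{\mathsf T}\mathbf x$ to each block. Both this amount and $s$ increase with every load of the block, so the network is monotone. For almost every $\mathbf x$, exactly one branch per block is binding.

Finally, at the stated loads,
$$X=2mh+\tfrac h2\mathbf 1^{\mathsf T}\boldsymbol\sigma,\qquad \mathbf x(A_i)=mh+\tfrac h4(\mathbf 1-\mathbf a_i)^{\mathsf T}\boldsymbol\sigma.$$
Substituting into $\max_i\big(X/2-\mathbf x(A_i)/4\big)$ gives (4). The perturbation of the coefficients contributes at most $n\cdot2h/(8n)=h/4$. ∎

## VI. Conclusion

The size-independent guarantee of [1] does not extend to local protocols, even on trees. We have found the worst-case local error, up to constants, for monotone networks with $N\ge\max\{4n,k^6\}$ and for one-level radial networks. Two questions about deep trees remain open. For one generator, the worst-case error lies between the orders $n/\log n$ and $n/\sqrt{\log^*n}$. For arbitrary regions, we do not know whether it is $o(n)$.

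## References

[1] F. Zhou, J. Anderson, and S. H. Low, "Differential privacy of aggregated DC optimal power flow data," arXiv:1903.11237, 2019.

[2] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," *TCC*, 2006.

[3] T. W. K. Mak, F. Fioretto, and P. Van Hentenryck, "Privacy-preserving obfuscation for distributed power systems," arXiv:1910.04250, 2019.

[4] R. Dobbe, Y. Pu, J. Zhu, K. Ramchandran, and C. Tomlin, "Customized local differential privacy for multi-agent distributed optimization," arXiv:1806.06035, 2018.

[5] V. Dvorkin, P. Van Hentenryck, J. Kazempour, and P. Pinson, "Differentially private distributed optimal power flow," arXiv:1910.10136, 2019.

[6] T.-H. H. Chan, E. Shi, and D. Song, "Optimal lower bound for differentially private multi-party aggregation," *ESA*, 2012.

[7] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan, "The limits of two-party differential privacy," *FOCS*, 2010.

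[8] L. Chen, B. Ghazi, R. Kumar, and P. Manurangsi, "On distributed differential privacy and counting distinct elements," *ITCS*, 2021.

[9] P. Kairouz, S. Oh, and P. Viswanath, "Differentially private multi-party computation: Optimality of non-interactive randomized response," arXiv:1407.1546, 2014.

[10] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, vol. 113, 1999.

[11] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Ann. Statist.*, vol. 39, 2011.

[12] L. Addario-Berry, N. Broutin, L. Devroye, and G. Lugosi, "On combinatorial testing problems," *Ann. Statist.*, vol. 38, 2010.

[13] L. A. Stefanski and R. J. Carroll, "Deconvoluting kernel density estimators," *Statistics*, vol. 21, 1990.

[14] M. Pathegama, S. Avasarala, V. R. Cadambe, and J. Ziani, "Local differential privacy with correlated noise achieves central-DP optimal cost," arXiv:2605.30476, 2026.

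## Appendix

### A. Two Lemmas on Noise

**Lemma 4.** Let $\xi_1,\dots,\xi_n$ be independent and centered, with $\mathbb E\xi_j^4\le\tau^4$. Let $V_q$ be the maximum of $\sum_I|\boldsymbol\xi(I)|$ over families of at most $q$ disjoint intervals $I\subseteq[n]$. Then $\mathbb EV_q\le C\tau\sqrt{nq}$.

*Proof.* For $q\ge n$, use $V_q\le\|\boldsymbol\xi\|_1$. Otherwise choose $\ell_0$ with $2^{\ell_0}\le n/q<2^{\ell_0+1}$. Split each interval into maximal dyadic intervals of length at most $2^{\ell_0}$. Each shorter length occurs at most twice per interval, and length $2^{\ell_0}$ occurs fewer than $2q$ times in total.

There are at most $n/2^\ell$ dyadic intervals of length $2^\ell$, and the sum over each has fourth moment at most $3\cdot4^\ell\tau^4$. Hölder's and Jensen's inequalities give
$$\mathbb EV_q\le\sum_{\ell\le\ell_0}(2q)^{3/4}(3n2^\ell\tau^4)^{1/4}\le C\tau\sqrt{nq}.\qquad∎$$

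Fix an even Schwartz probability density $\Psi$ whose Fourier transform $\hat\Psi$ vanishes outside $[-1,1]$. The normalized square of a suitable band-limited function will do. Put $\Psi_\omega(t)=\omega\Psi(\omega t)$. Convolution with $\Psi_\omega$ changes a 1-Lipschitz function by at most $C/\omega$.

**Lemma 5.** Let $m\ge1$, $\omega>0$ and $L=m\ln(1+\omega^2)$. There is a Schwartz kernel $D$ with $\|D\|_1\le C\sqrt{1+L}\,e^L$ whose convolution with the law of a sum of $m$ independent $\mathscr L(1)$ variables is $\Psi_\omega$.

*Proof.* That law has Fourier transform $(1+\xi^2)^{-m}$, so take $\hat D(\xi)=\hat\Psi(\xi/\omega)(1+\xi^2)^m$. The function $u(\xi)=\hat D(\omega\xi)$ is supported in $[-1,1]$ and satisfies $|u|\le e^L$. Since $m\omega^2/(1+\omega^2)\le L$, it also satisfies $|u'|\le C(1+L)e^L$. Now apply the Carlson–Beurling inequality $\|D\|_1\le C(\|\hat D\|_2\|\hat D'\|_2)^{1/2}$, whose right side equals $C(\|u\|_2\|u'\|_2)^{1/2}$. ∎

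### B. Proof of Theorem 2

*Parameters.* Set
$$N'=\min\{N,\lfloor e^{n/6}\rfloor\},\quad K=\lfloor N'^{3/4}\rfloor,\quad r=\min\Big\{k,\Big\lfloor\frac n{6\ln N'}\Big\rfloor\Big\},\quad m=\Big\lfloor\frac n{2r}\Big\rfloor .$$
For large $n$ we have $N'\ge4n$ and $1\le r\le N'^{1/6}$. Consequently
$$K\ge(4r)^4,\qquad m\ge3\ln K,\qquad mr\ge n/4 .$$
The network of Section V-B has at most $2n+1+r(K+1)\le N$ buses.

*Priors.* Under the first prior, all signs are independent and uniform. Under the second, each block independently draws a uniform index $i\in[K]$. It then draws independent signs with means $\gamma a_{ij}$, where $\gamma=\sqrt{3\ln K/m}\le1$.

In one block, the $\chi^2$ divergence of the second law of $\mathbf w$ from the first satisfies
$$1+\chi^2=\frac1{K^2}\sum_{i,i'}\prod_{j=1}^m\Big(1+\frac{\gamma^2}4a_{ij}a_{i'j}\Big).$$
If the $\mathbf a_i$ are independent and uniform, each off-diagonal product has mean one. Each diagonal product is at most $e^{m\gamma^2/4}=K^{3/4}$. We may therefore fix vectors for which $\chi^2\le K^{-1/4}$. Over $r$ blocks the divergence is at most $\exp(rK^{-1/4})-1\le e^{1/4}-1$. Hence
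$$\mathrm{TV}\le\tfrac12\sqrt{e^{1/4}-1}<\tfrac13 .$$

*Separation.* Let $\Gamma=r\sqrt{m\ln K}$. Under the first prior, the sub-Gaussian maximal inequality gives $\mathbb EG\le\sqrt2\,\Gamma$. The Efron–Stein inequality gives $\operatorname{Var}G\le rm$.

Under the second prior, $G$ is at least the sum over blocks of $\mathbf a_i^{\mathsf T}\boldsymbol\sigma^\ell$ at the drawn indices. This sum has mean $\sqrt3\,\Gamma$ and variance at most $rm$. Since $rm/\Gamma^2\le1/\ln K\to0$, Chebyshev's inequality shows that Lemma 3 applies with $g=\Gamma/10$. Every estimator of $G$ from $\mathbf w$ thus has error at least $\Gamma/50$.

*Reduction.* Suppose a protocol estimates $F$ with error $R$. Simulate it from $\mathbf w$ by Lemma 2. Estimate $\sum\sigma_j^\ell$ by $2\sum w_j^\ell$, which is unbiased and has variance at most $3n$. By (4), this yields an estimator of $G$, and so
$$16R/h+4+3\sqrt{3n}\ge\Gamma/50 .$$
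We have $\Gamma\ge\frac12\sqrt{nr\ln K}$ and $K\to\infty$. For large $n$ it follows that $R\ge cb\sqrt{nr\ln N'}$. Finally, $r\ln N'\ge\min\{k\ln N,n/12\}$. ∎

### C. Proof of Theorem 3

Use the network of Section V-A with
$$r=\min\Big\{k,\Big\lfloor\frac n{C_0\ln n}\Big\rfloor\Big\},\qquad m=2\Big\lfloor\frac n{2r}\Big\rfloor\ge\frac n{2r},\qquad \omega=\sqrt{\frac{24\ln r}m}.$$
Then $\omega^2\le48/C_0$. We choose the absolute constant $C_0$ large, and then the lower bound on $k$ large. This makes $\omega\le1$ as small, and $r$ as large, as required below.

*Priors.* Fix a smooth probability density $\nu$ supported in $[1,2]$, and let
$$W(t)=\int\nu(\xi)\cos(\xi t)\,d\xi .$$
Then $W=U''$ for the Schwartz function $U(t)=-\int\nu(\xi)\xi^{-2}\cos(\xi t)\,d\xi$. Hence

$$
\int W=0,\qquad\int|t|W(t)\,dt=2U(0)<0. \tag{5}
$$

In one feeder, $T=\frac12\sum_j\sigma_j$ is an integer. Let $p_m$ be its law under uniform signs, and define
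$$\pi_\pm(\boldsymbol\sigma)=2^{-m}\frac{W(\omega T)_\pm}{z_\pm},\qquad z_\pm=\sum_Tp_m(T)W(\omega T)_\pm .$$
The two priors are the $r$-fold products of $\pi_+$ and of $\pi_-$.

*Separation.* The product formula for ratios of binomial coefficients gives
$$1\ge\frac{p_m(T)}{p_m(0)}\ge1-\frac{2T^2}m=1-\frac{(\omega T)^2}{12\ln r}.$$
Since $W$ decays rapidly, for $d=0,1,2$ we obtain
$$\omega\sum_{T\in\mathbb Z}\frac{p_m(T)}{p_m(0)}W(\omega T)_\pm|\omega T|^d\longrightarrow\int W(t)_\pm|t|^d\,dt$$
as $\omega\to0$ and $r\to\infty$ jointly.

By (5), the means of $\omega|T|$ under $\pi_+$ and $\pi_-$ differ by at least $c$. The second moments are at most $C$. Moreover,
$$z_+\ge cp_m(0)/\omega\ge c/\sqrt{\ln r}.$$
Both priors are symmetric, so $\mathbb ET_-=\frac12\mathbb E|T|$. By (3), the two means of $F$ differ by at least $chr/\omega$, and the variances are at most $Ch^2r/\omega^2$. For large $r$, Chebyshev's inequality gives the separation required in Lemma 3, with $g=chr/\omega$.

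*Indistinguishability.* Under uniform signs, conditionally on $\mathbf w$, the $\sigma_j$ are independent with means $w_j/2$. For $\xi\in[1,2]$ and $\omega\le1$,
$$\big|\mathbb E[e^{i\omega\xi T}\mid\mathbf w]\big|=\Big(1-\tfrac34\sin^2\tfrac{\omega\xi}2\Big)^{m/2}\le e^{-m\omega^2/12}=r^{-2}.$$
Thus $|\mathbb E[W(\omega T)\mid\mathbf w]|\le r^{-2}$. If $P_\pm$ are the laws of $\mathbf w$ in one feeder, then
$$z_+P_+(\mathbf w)-z_-P_-(\mathbf w)=2^{-m}\,\mathbb E[W(\omega T)\mid\mathbf w].$$
It follows that $\|z_+P_+-z_-P_-\|_1\le r^{-2}$ and $|z_+-z_-|\le r^{-2}$. Hence $\mathrm{TV}(P_+,P_-)\le r^{-2}/z_+$. Over all feeders the distance is at most $C\sqrt{\ln r}/r\le1/3$.

Lemmas 2 and 3 now give
$$\operatorname{err}(F)\ge\frac{chr}{\omega}\ge cb\sqrt{\frac{nr}{\ln r}}\ge cb\,\psi(n,k).\qquad∎$$

### D. Proof of Theorem 4

Deleting the bottlenecks leaves at most $k+1$ components. Let component $i$ have $m_i$ loads with total $X_i$.

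For almost every $\mathbf x$, we may drop the limits of the substation and of the other branches without changing the unique optimum. After eliminating the substation output by power balance, the problem separates over the components. In the substation's component, the other generators have constant outputs. In each feeder, total generation is the projection of a constant onto the interval allowed by the bottleneck, and is allocated in order of cost. Thus the feeder's import and its generator outputs are nondecreasing functions of $X_i$ that sum to $X_i$. By continuity,
$$F(\mathbf x)=\sum_i\varphi_i(X_i)\quad\text{on }\Omega,$$
where each $\varphi_i$ is 1-Lipschitz. Extend the $\varphi_i$ to $\mathbb R$ with the same constant. Components without loads contribute known constants.

Choose units with $b=1$, and fix $L>0$. Define $\omega_i$ by $m_i\ln(1+\omega_i^2)=L$, and let $D_i$ be the kernel of Lemma 5. With $\tilde X_i$ the sum of $\mathbf Y$ over component $i$, set
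$$\hat F=\sum_i(\varphi_i*D_i)(\tilde X_i).$$
Term $i$ has mean $(\varphi_i*\Psi_{\omega_i})(X_i)$. Since $\omega_i^2=e^{L/m_i}-1$, its bias is at most
$$C/\omega_i\le C\min\{m_i/L,\sqrt{m_i/L}\}.$$
The function $\varphi_i*D_i$ is $\|D_i\|_1$-Lipschitz, so the term has variance at most $2m_i\|D_i\|_1^2$. The terms are independent. Therefore
$$\mathbb E|\hat F-F|\le C\min\{n/L,\sqrt{nk/L}\}+Ce^L\sqrt{n(1+L)}.$$
The choices $L=\frac14\ln n$ and $L=\frac14\ln k$ give the two terms of $\psi(n,k)$. ∎

### E. Proof of Theorem 5

We express $F$ through sums and projections onto intervals. A pigeonhole argument over scales, as in proofs of regularity lemmas, then finds a wide range of subtree sizes in which the projections can be ignored. We deconvolve below that range and substitute the estimates above it.

*Step 1: a formula for $F$.* Root the tree at the given generator, and let $\lambda$ be its cost. Lowering $\lambda$ slightly does not change a unique optimum, so we may assume that no other generator has cost $\lambda$.

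For a non-root generator $v$, put $d_v=-\overline s_v$ if $f_v<\lambda$, and $d_v=-\underline s_v$ otherwise. Put $d_v=x_v$ at a load and $d_v=0$ at the root. Let $\Pi_v$ be the projection onto the interval of allowed flows into $v$ from its parent. At the root, use the generator's output range instead. Define

$$
y_v=\Pi_v\Big(d_v+\sum_{u\text{ child of }v}y_u\Big). \tag{6}
$$

We claim that $F=y_{\rm root}$ on $\Omega$. By power balance, we may replace each cost $f_i$ by $f_i-\lambda$. The least cost of the subtree at $v$ is a convex function of its import. By induction, its unique minimizer is $y_v$. Indeed, without the import limit the unique minimizer is the argument of $\Pi_v$, and imposing a feasible interval constraint projects it. At the root, the generator's output plays the role of the import. This proves the claim.

Formula (6) extends $F$ to $\mathbb R^n$. Each $y_v$ is 1-Lipschitz in the $\ell_1$ norm.

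*Step 2: removing a range of scales.* Each load publishes two independent copies of its demand with $\mathscr L(2b)$ noise. This protocol is private. Choose units with $2b=1$.

Let $M=\lfloor\frac13\log^*n\rfloor$. We may assume that $M$ is large, since otherwise Theorem 1 suffices. Put $t_0=1$ and $t_{i+1}=M^{10t_i}$. For $i\ge1$ we have $t_{i+1}\le2^{2^{t_i}}$, so $t_M\le n$.

Let $Q$ be the box of half-width $\ln M$ centered at the first copy. The expected $\ell_1$ distance from $\mathbf x$ to $Q$ is $n/M$. As the loads range over $Q$, the argument and the value of $\Pi_v$ each range over an interval. Let $\delta_v\ge0$ be the first length minus the second. Different children depend on disjoint sets of loads, so their lengths add. Telescoping gives
$$\sum_v\delta_v\le2n\ln M .$$
On its argument interval, $\Pi_v$ is within $\delta_v$ of a translation.

Let $n_v$ be the number of loads in the subtree at $v$. For some $i<M$, the buses with $t_i<n_v\le t_{i+1}$ have total $\delta_v$ at most $2n\ln M/M$. Write $t=t_i$ and $S=t_{i+1}=M^{10t}$. Replace the projections at these buses by their translations, and call the resulting function $F'$. By induction up the tree, $|F-F'|\le2n\ln M/M$ on $Q$. Both functions are 1-Lipschitz, so

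$$
\mathbb E|F(\mathbf x)-F'(\mathbf x)|\le\frac{2n(\ln M+1)}M. \tag{7}
$$

*Step 3: estimating $F'$.* Condition on the first copy, which determines $F'$. Regard $F'$ as a function of the following *inputs*: the values $y_v$ of the maximal subtrees with at most $t$ loads, and the individual loads outside those subtrees. Inputs containing no loads are known constants. The others, at most $n$ in number, are 1-Lipschitz functions of disjoint sets of at most $t$ loads.

Take the kernel $D$ of Lemma 5 with $m=1$ and $\omega=M$, so that $\|D\|_1\le M^3$. Estimate each input by convolving it with $D$ in each of its variables and evaluating the result at the second copy. An input with $p$ loads has bias at most $Cp/M$. Its estimator is $M^{3t}$-Lipschitz. Hence the centered errors are independent and have $L^4$ norm at most $CtM^{3t}\le M^{4t}$.

Substitute these estimates into $F'$. The biases change its value by at most $Cn/M$. To bound the effect of the centered errors, add them continuously along a segment. At all but finitely many points, the derivative of $F'$ is the sum of the errors of the inputs that are not below a saturated projection.

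Every projection remaining above the inputs has more than $S$ loads below it. The topmost saturated projections therefore exclude at most $n/S$ disjoint subtrees. In depth-first order, the remaining inputs form at most $n/S+1\le2n/S$ intervals. By Lemma 4, the expected effect of the centered errors is at most
$$CM^{4t}\,\frac n{\sqrt S}=CnM^{-t}\le\frac{Cn}M .$$

Adding (7) and restoring units gives
$$\operatorname{err}(F)\le Cb\,\frac{n\ln M}M\le Cb\,\frac n{\sqrt{\log^*n}}.\qquad∎$$
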